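# Number of Connected Components in a Sampled Graph: A Sharp Bound via the Heat Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Keep each node of a graph independently with probability $p$. We ask what the Laplacian $L$ of the original graph says about the number of connected components of the sample. We prove that, for every graph and every $p$, the expected number is at most
$$\operatorname{Tr}\,(1-p)^{L}-\sum_v(1-p)^{d_v+1},$$
where $d_v$ is the degree of $v$. Equality holds if and only if the graph has no induced path on four nodes.

In particular, a graph with $N$ nodes and algebraic connectivity $\lambda$ stays connected except with probability $(N-1)(1-p)^{\lambda}$, whatever its degrees. In the absence of isolated nodes, counting the components of the sample recovers the true count exactly once $p$ is slightly above $\log(N/\lambda)/\lambda$, where $\lambda$ is the spectral gap. We also obtain degree-free tail bounds for the extreme eigenvalues of the sample. The proof lets node weights evolve as independent branching diffusions. It rests on an exact second-order identity for node-weighted Laplacians.

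## 1 Introduction

A large network is often seen only through the subgraph induced by a random set of its nodes. The effect on degrees is simple: a node of degree $d$ has $\mathrm{Binom}(d,p)$ sampled neighbors. The effect on connected components is harder to describe, since components can both vanish and split.

Khetan, Shah and Oh [KSO18] estimate the number of components of the original graph from such a sample. They assume a spectral gap, estimate the Schatten norms of the original Laplacian by counting patterns, and combine the estimates through a polynomial approximation. We ask about the opposite direction. Does the spectrum of the original Laplacian control the number of components *of the sample*? In particular, do Laplacian eigenvalues respond to sampling in the way that degrees do?

**Problem statement and our approach.** Let $G=(V,E)$ be a simple graph on $N$ nodes with adjacency matrix $A$, degree matrix $D=\operatorname{diag}(d_v)$ and Laplacian $L=D-A$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_N\le N$. We write $\mathsf{cc}(G)$ for the number of components, which is zero for the graph with no nodes. The set $\Omega$ contains each node independently with probability $p\in(0,1)$, and $G_\Omega$ is the induced subgraph. Throughout,
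$$q=1-p=e^{-t}.$$

If sampling replaced each eigenvalue $\lambda$ by a $\mathrm{Binom}(\lambda,p)$ variable, the expected number of zero eigenvalues would be the heat trace $\sum_iq^{\lambda_i}=\operatorname{Tr}e^{-tL}$. This picture cannot be literally true, because eigenvalues need not be integers. We show that it nevertheless gives an upper bound:
$$\mathbb E\,\mathsf{cc}(G_\Omega)+\sum_{v\in V}q^{d_v+1}\;\le\;\sum_{i=1}^Nq^{\lambda_i}.\tag{1}$$
The second term on the left is the expected number of nodes that are neither sampled nor adjacent to the sample.

To prove (1), we give every node the weight $t$ and let the weights diffuse, so that each is absorbed at zero with probability $q$. The surviving nodes form $\Omega$. Along this process, a suitably rescaled heat trace of the weighted graph is a supermartingale.

**Related work.** Estimating $\mathsf{cc}(G)$ from $G_\Omega$ goes back to Frank [Fra78], who treated forests and unions of cliques. Klusowski and Wu [KW20] found the minimax rates for chordal graphs. The estimator of [KSO18] applies to general graphs with a spectral gap. Its guarantee gives a small relative error only when $\mathsf{cc}(G)$ grows with $N$, and its authors expected some such condition to be unavoidable.

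The connectivity of $G_\Omega$ has been studied as a site percolation problem. Censor-Hillel et al. [CGGHK17] showed that a $k$-connected graph stays connected when $p^2k\gtrsim\log N$, and that this is tight. With Fiedler's inequality $\lambda_2\le k$ [Fie73], this gives the sufficient condition $p\gtrsim\sqrt{\log N/\lambda_2}$. Christoph, Hunter and Sudakov [CHS26] proved analogues for toughness and for nearly regular expanders, again under conditions on $p^2$. Expanders of large minimum degree are shown to survive node sampling in [CKL22, AKY22].

Closest to our setting is the work of Bahmani, Romberg and Tetali [BRT16], which follows [BK09] and bounds the algebraic connectivity of $G_\Omega$ by matrix concentration. Consider a $d$-regular graph whose nontrivial adjacency eigenvalues are at most $\rho d$ in absolute value. They prove connectivity with probability $1-\varepsilon$ when
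$$q\le C_1(4N/\varepsilon)^{-C_2/d},\qquad\text{where } C_1=C_1(\rho)\le e^{-72},\quad C_2=81^2(1-\rho)^{-4}.\tag{2}$$

Under independent *edge* sampling, the Laplacian is a sum of independent symmetric matrices, and trace bounds follow from [Oli09, Tro12]. Node sampling does not have this structure. The weighted Laplacian we use is due to Chung and Langlands [CL96]; see also [Lew24]. Revealing a random object through a continuous martingale is in the spirit of stochastic localization [Eld13]. To our knowledge, neither (1) nor the identity behind it has appeared before.

**Contributions.** Theorem 5 proves (1), determines all cases of equality, and allows non-uniform sampling. Theorem 6 bounds the error of the plug-in estimate $\mathsf{cc}(G_\Omega)$. It lowers the sufficient rate for connectivity from order $\sqrt{\log N/\lambda_2}$ to $(1+o(1))\log N/\lambda_2$ for arbitrary graphs, and it gives (2) with $C_1=1$ and $C_2=(1-\rho)^{-1}$. Theorem 7 shows that the spectral gap itself survives sampling, with no assumption on the degrees. We also show that the binomial picture is exact for the first five moments. This gives a closed form for the Schatten norm estimators of [KSO18] up to order five.

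## 2 Schatten norms under node sampling

We begin with the evidence for the binomial picture. Let $(x)_k=x(x-1)\cdots(x-k+1)$. If $X\sim\mathrm{Binom}(d,p)$, then $\mathbb E(X)_k=p^k(d)_k$. Define
$$\Psi_k(G)=\sum_i(\lambda_i)_k-\sum_v(d_v)_k,$$
and let $S(k,j)$ denote the Stirling numbers of the second kind.

**Proposition 1.** *For every graph $G$ and $1\le k\le5$, we have $\mathbb E\,\Psi_k(G_\Omega)=p^k\Psi_k(G)$. This fails for $k=6$ and the four-node path $P_4$. For $k\le5$, the unbiased estimator $\widehat\Theta_k$ of $\operatorname{Tr}L^k$ from [KSO18] equals*
$$\sum_{j=1}^kS(k,j)\Big(p^{-j}\,\Psi_j(G_\Omega)+p^{-j-1}\sum_{v\in\Omega}\big(d_v(G_\Omega)\big)_j\Big).\tag{3}$$

The proof is in Section A.4. Up to order five, which is the order used in [KSO18] for Erdős–Rényi and real-world graphs, the pattern counts thus reduce to the spectrum and the degrees of the sample. The next section shows that, in a continuous version of sampling, the discrepancy at order six has a definite sign.

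## 3 A second-order identity for node-weighted Laplacians

**Definition 2.** For $v\in V$, let $B_v$ act on functions $f:V\to\mathbb R$ by $(B_vf)(x)=A_{xv}(f(x)-f(v))$. For $s\in[0,\infty)^V$, the *node-weighted Laplacian* is $L_s=L_s(G)=\sum_vs_vB_v$. That is,
$$(L_sf)(x)=\sum_{v\sim x}s_v\,(f(x)-f(v)).$$

We have $L_{t\mathbf 1}=tL$ and $L_s\mathbf 1=0$. Since $(B_vf)(v)=0$, we also have $B_v^2=B_v$. These projections are not orthogonal: the norm of a nonzero $B_v$ is $\sqrt{d_v+1}$.

When all weights are positive, $L_s$ is self-adjoint for the inner product $\langle f,g\rangle_s=\sum_xs_xf(x)g(x)$, and
$$\langle f,L_sf\rangle_s=\sum_{\{x,y\}\in E}s_xs_y\,(f(x)-f(y))^2.\tag{4}$$
Zero weights correspond to deleted nodes. For $U\subseteq V$, put
$$\mathrm{null}(U)=\mathsf{cc}(G_U)+\#\{x\notin U: x\text{ has no neighbor in }U\}.$$

**Lemma 1.** *Let $s\ge0$ have support $U$. The eigenvalues of $L_s$ are those of $L_s(G_U)$ together with the numbers $\sum_{v\sim x}s_v$ for $x\notin U$. They are nonnegative, and exactly $\mathrm{null}(U)$ of them are zero.*

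Indeed, if $U$ is listed first, then $L_s$ is block lower triangular. The first diagonal block is $L_s(G_U)$, whose kernel has dimension $\mathsf{cc}(G_U)$ by (4). The second is the diagonal matrix of the stated numbers.

For an entire function $g$ that is real on $\mathbb R$, the divided differences at real points, with repetitions allowed, are
$$g[x_0,\dots,x_m]=\frac1{2\pi\mathrm i}\oint\frac{g(z)\,dz}{(z-x_0)\cdots(z-x_m)}.\tag{5}$$
The contour encloses all the points. By the mean value theorem for divided differences, (5) equals $g^{(m)}(\xi)/m!$ for some real $\xi$.

**Proposition 3.** *Let $s>0$, and let $f_1,\dots,f_N$ be a real $\langle\cdot,\cdot\rangle_s$-orthonormal eigenbasis of $L_s$ with eigenvalues $\ell_1,\dots,\ell_N$. Put*
$$T_{ijk}=\sum_xs_xf_i(x)f_j(x)f_k(x),\qquad\Delta_{ijk}=(\ell_i-\ell_j)(\ell_j-\ell_k)(\ell_i-\ell_k).$$
*For every entire function $F$ that is real on $\mathbb R$,*
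$$\sum_vs_v\frac{\partial^2}{\partial s_v^2}\operatorname{Tr}F(L_s)=\operatorname{Tr}\big(L_sF''(L_s)\big)-\frac16\sum_{i,j,k}T_{ijk}^2\,\Delta_{ijk}^2\;F'[\ell_i,\ell_i,\ell_j,\ell_j,\ell_k,\ell_k].\tag{6}$$
*Consequently, if $F^{(6)}\ge0$ on $\mathbb R$, then for all $s\ge0$,*
$$\sum_vs_v\frac{\partial^2}{\partial s_v^2}\operatorname{Tr}F(L_s)\le\operatorname{Tr}\big(L_sF''(L_s)\big).\tag{7}$$

The proof is in Section 7.1. The left side of (7) applies the operator $x\,d^2/dx^2$ to each *weight*, while the right side applies it to each *eigenvalue*. The two sides agree for polynomials of degree at most five, in parallel with Proposition 1.

## 4 Node sampling as a branching diffusion

The operator $x\,d^2/dx^2$ generates Feller's branching diffusion $dS=\sqrt{2S}\,d\beta$, where $\beta$ is a Brownian motion. The process $2S$ is a squared Bessel process of dimension zero. It is nonnegative, and if $S(0)=a$, then [RY99, Ch. XI, §1]
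$$\mathbb E\,e^{-zS(1)}=\exp\Big(-\frac{az}{1+z}\Big),\qquad z\ge0.\tag{8}$$
So $S(1)$ is a sum of $\mathrm{Poisson}(a)$ many independent exponential variables of mean one. It has mean $a$ and vanishes with probability $e^{-a}$.

For $s\in[0,\infty)^V$, let $Q_s$ be the law at time one of independent copies of this diffusion started from the values $s_v$. Let $\Omega_s$ be a random set containing each $v$ independently with probability $1-e^{-s_v}$. If $W\sim Q_s$, then the support of $W$ is distributed as $\Omega_s$. For $s=t\mathbf 1$, it is distributed as $\Omega$.

**Proposition 4.** *For every graph, every $s\ge0$ and every $\theta>-1$,*
$$\mathbb E_{W\sim Q_s}\operatorname{Tr}e^{-\theta L_W}\;\le\;\operatorname{Tr}\exp\Big(-\frac{\theta}{1+\theta}L_s\Big).\tag{9}$$

The proof is in Section 7.2. The inequality is a matrix form of (8), with no loss in any constant.

## 5 Main results

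A *cograph* is a graph with no induced $P_4$. Equivalently, it is built from single nodes by disjoint unions and joins [CLS81]. Unions of cliques, complete multipartite graphs and threshold graphs are examples.

**Theorem 5.** *For every graph $G$ and every $p\in(0,1)$,*
$$\mathbb E\,\mathsf{cc}(G_\Omega)\;\le\;\sum_{i=1}^N(1-p)^{\lambda_i}-\sum_{v\in V}(1-p)^{d_v+1}.\tag{10}$$
*If $G$ is a cograph, equality holds for every $p$. Otherwise the inequality is strict for every $p$. More generally, for every $s\ge0$,*
$$\mathbb E\,\mathsf{cc}(G_{\Omega_s})\;\le\;\operatorname{Tr}e^{-L_s}-\sum_v\exp\Big(-s_v-\sum_{u\sim v}s_u\Big).\tag{11}$$

The sample has $p\sum_vq^{d_v}$ isolated nodes on average. So (10) says equivalently that the expected number of components with at least two nodes is at most $\operatorname{Tr}(q^L-q^D)$.

The theorem also shows that the sample rarely has the wrong number of components.

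**Theorem 6.** *Let $G$ have no isolated nodes, let $\lambda$ be its smallest nonzero Laplacian eigenvalue, and put $\mu=t\lambda\ge p\lambda$. Then*
$$\mathbb E\,\big|\mathsf{cc}(G_\Omega)-\mathsf{cc}(G)\big|\;\le\;\min\Big\{\sum_{i:\lambda_i>0}q^{\lambda_i},\;\;\frac N\lambda\Big(1+\mu+\frac{\mu^2}2\Big)e^{-\mu}\Big\}.\tag{12}$$
*In particular, if $G$ is connected, then*
$$\mathbb P(G_\Omega\text{ is empty or disconnected})\le(N-1)(1-p)^{\lambda_2}.\tag{13}$$

Consider first exact recovery, with $N/\lambda\to\infty$. By (12), we have $\mathsf{cc}(G_\Omega)=\mathsf{cc}(G)$ with probability tending to one when
$$\mu\ge\log(N/\lambda)+2\log\log(N/\lambda)+\omega(1).$$
This requires no bound on the degrees and no lower bound on $\mathsf{cc}(G)$. The leading term cannot be reduced. For $N/\lambda$ disjoint cliques of size $\lambda$, the count is correct with probability $(1-e^{-\mu})^{N/\lambda}$, which tends to zero when $\mu\le\log(N/\lambda)-\omega(1)$. The expected error in this example is exactly $(N/\lambda)e^{-\mu}$. When $\mu$ is small, the plug-in estimate can therefore be badly biased, and a correction such as that of [KSO18] is still needed.

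Consider next (13). The complement of a perfect matching on $N\geq 4$ nodes has $\lambda_2=N-2$. Its sample is disconnected with probability $(N/2)p^2q^{N-2}$, so (13) is attained within a factor $2/p^2$. The bound also contains Fiedler's inequality. If deleting $k$ nodes disconnects $G$, then $q^kp^{N-k}\le(N-1)q^{\lambda_2}$, and letting $q\to0$ gives $\lambda_2\le k$.

Finally, the sample inherits both ends of the nontrivial spectrum.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $G$ be connected with $N\ge2$, and let $r>0$. With probability at least $1-CN(1-p)^{r^2}$,*
$$\sqrt{\lambda_2(G)}-r\;\le\;\sqrt{\lambda_i(G_\Omega)/p}\;\le\;\sqrt{\lambda_N(G)}+r\qquad\text{for all }2\le i\le|\Omega|.$$

Since $1-p\le e^{-p}$, it follows that with probability $1-\varepsilon$, all these eigenvalues satisfy
$$\sqrt{p\lambda_2(G)}-\sqrt{\log(CN/\varepsilon)}\;\le\;\sqrt{\lambda_i(G_\Omega)}\;\le\;\sqrt{p\lambda_N(G)}+\sqrt{\log(CN/\varepsilon)}.$$
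Thus the sample has gap at least $(1-o(1))p\lambda_2$ whenever $p\lambda_2\gg\log N$. This holds even when the normalized gap $\lambda_2/d_{\max}$, on which the guarantees of [KSO18] depend, is very small.

The exponent $r^2$ cannot be multiplied by a constant larger than one. To see this, take the complement of a perfect matching with $p$ fixed, $N$ large and $r\uparrow\sqrt{\lambda_2}$.

## 6 Conclusion

Node sampling acts on Laplacian eigenvalues much as it acts on degrees. The analogy is exact for five moments. For the number of components it is exact on cographs and gives an upper bound on all other graphs. We close with two questions that we have not resolved.

**The full generating function.** Is it true for all $z>0$ that
$$\mathbb E\operatorname{Tr}\big(z^{L(G_\Omega)}-z^{D(G_\Omega)}\big)\le\operatorname{Tr}\big((q+pz)^L-(q+pz)^D\big)\,?$$
Theorem 5 is the limit $z\to0$, and Proposition 1 says that the two sides agree to fifth order at $z=1$. A positive answer would replace the exponent in Theorem 7 by the binomial one.

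**Higher dimensions.** One may ask whether the expected Betti numbers of a random induced subcomplex are bounded by the heat traces of the Hodge Laplacians. Our proof multiplies eigenfunctions pointwise, and we do not know a substitute for this step in higher dimensions.

## 7 Proofs

### 7.1 Proof of Proposition 3

Let $b_{ij}(v)=\langle f_i,B_vf_j\rangle_s$ be the entries of $B_v$ in the eigenbasis, and put $g=F'$. Then
$$\frac{\partial^2}{\partial s_v^2}\operatorname{Tr}F(L_s)=\frac{\partial}{\partial s_v}\operatorname{Tr}\big(g(L_s)B_v\big)=\sum_{i,j}g[\ell_i,\ell_j]\,b_{ij}(v)\,b_{ji}(v).$$
For $g(x)=x^m$, this is the expansion of $\sum_{a+b=m-1}\operatorname{Tr}(L_s^aB_vL_s^bB_v)$. The general case follows by summing the power series.

Define the symmetric array
$$w_{ij}=\sum_vs_v\,b_{ij}(v)\,b_{ji}(v).$$
Since $B_v^2=B_v$, we have $\sum_jw_{ij}=\sum_vs_vb_{ii}(v)=\ell_i$. Therefore
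$$\operatorname{Tr}\big(L_sF''(L_s)\big)-\sum_vs_v\frac{\partial^2}{\partial s_v^2}\operatorname{Tr}F(L_s)=\sum_{i,j}w_{ij}\,R(\ell_i,\ell_j),\tag{14}$$
where
$$R(a,b)=\frac{g'(a)+g'(b)}2-g[a,b]=\frac{(a-b)^2}{2}\,g[a,a,b,b].$$
The last equality follows from (5) on expanding $\frac12\big(\frac1{z-a}-\frac1{z-b}\big)^2$.

The numbers $w_{ij}$ can have either sign. To handle them, we view $b_{ij}$ as a function on $V$. Directly from the definitions,
$$b_{ij}(v)=\sum_{x\sim v}s_xf_i(x)\big(f_j(x)-f_j(v)\big)=f_j(v)\,(L_sf_i)(v)-\big(L_s(f_if_j)\big)(v).$$
The pointwise product $f_if_j$ equals $\sum_kT_{ijk}f_k$. Hence
$$b_{ij}=(\ell_i-L_s)(f_if_j)=\sum_k(\ell_i-\ell_k)\,T_{ijk}\,f_k,$$
and Parseval's identity gives
$$w_{ij}=\langle b_{ij},b_{ji}\rangle_s=\sum_k(\ell_i-\ell_k)(\ell_j-\ell_k)\,T_{ijk}^2.$$

Substitute this into (14). Because $T_{ijk}$ is symmetric in all three indices, we may average over their cyclic shifts. The right side of (14) becomes $\frac13\sum_{i,j,k}T_{ijk}^2\,K(\ell_i,\ell_j,\ell_k)$, where
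$$K(a,b,c)=\sum_{\rm cyc}(a-c)(b-c)\,R(a,b).$$
The product $\Delta=(a-b)(b-c)(a-c)$ is invariant under cyclic shifts, so (5) yields
$$K(a,b,c)=\frac\Delta2\cdot\frac1{2\pi\mathrm i}\oint\frac{g(z)\sum_{\rm cyc}(a-b)(z-c)^2}{(z-a)^2(z-b)^2(z-c)^2}\,dz.$$
We have $\sum_{\rm cyc}(a-b)=\sum_{\rm cyc}(a-b)c=0$ and $\sum_{\rm cyc}(a-b)c^2=\Delta$. The cyclic sum in the numerator is therefore the constant $\Delta$, and
$$K(a,b,c)=\tfrac12\,\Delta^2\,g[a,a,b,b,c,c].$$
This proves (6).

Each divided difference in (6) equals $F^{(6)}(\xi)/120$ for some real $\xi$, which gives (7) for $s>0$. Both sides of (7) are entire functions of $s$, so the inequality extends to $s\ge0$. ∎

### 7.2 Proof of Proposition 4

Let $S(\tau)=(S_v(\tau))_{v\in V}$ be the independent diffusions of Section 4, started from $s$. For $\tau\in[0,1]$, define
$$\vartheta(\tau)=\frac{\theta}{1+\theta(1-\tau)},\qquad u(\tau,y)=\operatorname{Tr}e^{-\vartheta(\tau)L_y}.$$
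The denominator is positive because $\theta>-1$, and $\vartheta'=\vartheta^2$. The function $u$ is smooth on $[0,1]\times\mathbb R^V$. By Lemma 1, it is positive for $y\ge0$.

Apply (7) to $F(x)=e^{-\vartheta x}$, whose sixth derivative is nonnegative for either sign of $\vartheta$. For $y\ge0$, this gives
$$\sum_vy_v\frac{\partial^2u}{\partial y_v^2}\;\le\;\vartheta^2\operatorname{Tr}\big(L_ye^{-\vartheta L_y}\big)=-\frac{\partial u}{\partial\tau}.$$
By Itô's formula, $0\le u(\tau,S(\tau))\le u(0,s)+M_\tau$ for a continuous local martingale $M$ with $M_0=0$. The right side is a nonnegative local martingale, and hence a supermartingale. Thus $\mathbb E\,u(1,S(1))\le u(0,s)$, which is (9). ∎

### 7.3 Proof of Theorem 5

*The inequality.* By Lemma 1, $\operatorname{Tr}e^{-\theta L_W}\ge\mathrm{null}(\operatorname{supp}W)$. Insert this into (9) and let $\theta\to\infty$. We obtain
$$\delta(s):=\operatorname{Tr}e^{-L_s}-\mathbb E\,\mathrm{null}(\Omega_s)\;\ge\;0\qquad\text{for all }s\ge0.$$
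This is (11), and $s=t\mathbf 1$ gives (10).

*Equality for cographs.* Write $\delta_G=\delta(t\mathbf 1)$ for the difference between the two sides of (10). It vanishes for a single node and is additive over disjoint unions.

Let $G$ be the join of graphs $G_1$ and $G_2$ on $n_1$ and $n_2$ nodes. The eigenvalues of $G$ are $0$, $n_1+n_2$, and the numbers $\lambda_i(G_1)+n_2$ and $\lambda_i(G_2)+n_1$ for $i\ge2$; see [Mer98]. The sample is connected whenever it meets both parts, and otherwise it lies in one part. So $X(G)=\operatorname{Tr}q^{L(G)}$ and $X(G)=\mathbb E\,\mathsf{cc}(G_\Omega)$ both satisfy
$$X(G)=(1-q^{n_1})(1-q^{n_2})+q^{n_2}X(G_1)+q^{n_1}X(G_2).$$
The sum $\sum_vq^{d_v+1}$ satisfies the same recursion without the first term. Hence $\delta_G=q^{n_2}\delta_{G_1}+q^{n_1}\delta_{G_2}$. By induction, $\delta_G=0$ for every cograph.

*Strictness otherwise.* The path $P_4$ has eigenvalues $0,2,2\pm\sqrt2$, and its sample has $4p-3p^2$ components on average. Therefore
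$$\delta_{P_4}=2q^2\big(\cosh(\sqrt2\,t)+1-2\cosh t\big)=2q^2\sum_{k\ge2}\frac{(2^k-2)\,t^{2k}}{(2k)!}>0.$$
Suppose that $U$ induces a $P_4$ in $G$. At $s=t\mathbf 1_U$, each node $x\notin U$ contributes $\exp(-\sum_{v\sim x}s_v)$ to both terms of $\delta(s)$, by Lemma 1. So $\delta(t\mathbf 1_U)=\delta_{P_4}>0$.

Now draw $W\sim Q_{2t\mathbf 1}$, and then draw $\Omega_W$ given $W$. By (8), $\mathbb Ee^{-W_v}=q$, so $\Omega_W$ has the law of $\Omega$. Proposition 4 with $\theta=1$ gives $\mathbb E\operatorname{Tr}e^{-L_W}\le\operatorname{Tr}e^{-tL}$. Hence
$$\delta_G\ge\mathbb E\,\delta(W).$$
The function $\delta$ is continuous, nonnegative and not identically zero on $[0,\infty)^V$. The law of $W$ has full support in this set. So $\delta_G>0$. ∎

### 7.4 Proof of Theorem 6

We use the following estimate, proved in Section A.1.

**Lemma 2.** *Let $H$ be a connected graph on $n\ge2$ nodes with $\lambda_2(H)\ge\lambda>0$, and let $\mu=t\lambda$. Then*
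$$\sum_{i\ge2}q^{\lambda_i(H)}-\sum_vq^{d_v+1}\;\le\;nt\Big(1+\frac\mu2\Big)e^{-\mu}-q^n.$$

Let $H$ be a component of $G$, with $n\ge2$ nodes, and let $X$ be the number of components of its sample. Since $\mathbb P(X=0)=q^n$, Theorem 5 gives
$$\mathbb E|X-1|=\mathbb EX-1+2q^n\;\le\;\sum_{i\ge2}q^{\lambda_i(H)}-\sum_vq^{d_v+1}+2q^n.$$
We bound the right side in two ways. First, $\sum_vq^{d_v+1}\ge nq^n\ge2q^n$, so it is at most $\sum_{i\ge2}q^{\lambda_i(H)}$. Second, $\lambda\le n$ gives $q^n\le(n/\lambda)e^{-\mu}$, so by Lemma 2 it is at most $(n/\lambda)(1+\mu+\mu^2/2)e^{-\mu}$.

Summing either bound over the components proves (12). Markov's inequality then gives (13). ∎

### 7.5 Proof of Theorem 7

Proposition 4 controls the sample with random weights, and we need to remove them. For $a>0$, let $\pi_a$ be the law of the variable $S(1)$ in (8), conditioned to be positive. The mean of $\pi_t$ is $t/p$. The next lemma is proved in Section A.2.

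**Lemma 3.** *There is an absolute constant $c>0$ with the following property. Let $H$ be a graph on $n\ge2$ nodes with independent weights $W_v\sim\pi_t$. For every $\theta>-1$ and $2\le i\le n$,*
$$\mathbb E\operatorname{Tr}e^{-\theta L_W(H)}-1\;\ge\;c\,\exp\big(-\theta\,t\,\lambda_i(H)/p\big).$$

Let $W\sim Q_{t\mathbf 1}$ and $\Omega=\operatorname{supp}W$. Given $\Omega$, the weights on $\Omega$ are independent with law $\pi_t$. We always have $\operatorname{Tr}e^{-\theta L_W}\ge1$, and Lemma 1 gives $\operatorname{Tr}e^{-\theta L_W}\ge\operatorname{Tr}e^{-\theta L_W(G_\Omega)}$.

Fix $x>0$ and $\theta>-1$. Let $\mathcal E$ be the event that $\theta\lambda_i(G_\Omega)\le\theta px$ for some $2\le i\le|\Omega|$. Lemma 3, applied conditionally on $\Omega$, and Proposition 4 give
$$c\,e^{-\theta tx}\,\mathbb P(\mathcal E)\;\le\;\mathbb E\operatorname{Tr}e^{-\theta L_W}-1\;\le\;N\exp\Big(-\frac{\theta\,t\lambda_*}{1+\theta}\Big),$$
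where $\lambda_*=\lambda_2(G)$ if $\theta>0$, and $\lambda_*=\lambda_N(G)$ if $\theta<0$. With $1+\theta=\sqrt{\lambda_*/x}$, this reads
$$\mathbb P(\mathcal E)\le c^{-1}N\,q^{(\sqrt{\lambda_*}-\sqrt x)^2}.$$

For the lower bound in the theorem, we may assume $r<\sqrt{\lambda_2}$. We take $x=(\sqrt{\lambda_2}-r)^2$, so that $\theta>0$. For the upper bound, we take $x=(\sqrt{\lambda_N}+r)^2$, so that $-1<\theta<0$. A union bound proves the theorem with $C=2/c$. ∎

## References

[AKY22] S. Assadi, M. Kapralov and H. Yu. On constructing spanners from random Gaussian projections. arXiv:2209.14775, 2022.

[BK09] S. Ben-Shimon and M. Krivelevich. Vertex percolation on expander graphs. *European J. Combin.* 30, 2009.

[BRT16] S. Bahmani, J. Romberg and P. Tetali. Algebraic connectivity under site percolation in finite weighted graphs. arXiv:1612.05986, 2016.

[CGGHK17] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Trans. Algorithms* 13, 2017.

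[CHS26] M. Christoph, Z. Hunter and B. Sudakov. Thinning and sprinkling: from robust sampling to almost Hamiltonicity. arXiv:2609.30165, 2026.

[CKL22] Y. Chen, S. Khanna and H. Li. On weighted graph sparsification by linear sketching. arXiv:2209.07729, 2022.

[CL96] F. Chung and R. Langlands. A combinatorial Laplacian with vertex weights. *J. Combin. Theory Ser. A* 75, 1996.

[CLS81] D. Corneil, H. Lerchs and L. Stewart Burlingham. Complement reducible graphs. *Discrete Appl. Math.* 3, 1981.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[Fie73] M. Fiedler. Algebraic connectivity of graphs. *Czechoslovak Math. J.* 23, 1973.

[Fra78] O. Frank. Estimation of the number of connected components in a graph by using a sampled subgraph. *Scand. J. Statist.* 5, 1978.

[KSO18] A. Khetan, H. Shah and S. Oh. Number of connected components in a graph: estimation via counting patterns. arXiv:1812.00139, 2018.

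[KW20] J. Klusowski and Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli* 26, 2020.

[Lew24] A. Lew. Laplacian eigenvalues of independence complexes via additive compound matrices. *Discrete Analysis*, 2024.

[Mer98] R. Merris. Laplacian graph eigenvectors. *Linear Algebra Appl.* 278, 1998.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Oli09] R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

[RY99] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd edition. Springer, 1999.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Let $f_1,\dots,f_n$ be an orthonormal eigenbasis of $L(H)$ with $f_1$ constant. Fix a node $v$. Let $\nu_v$ be the probability measure that puts mass $\frac n{n-1}f_i(v)^2$ at $\lambda_i(H)$ for each $i\ge2$. It is supported on $[\lambda,\infty)$.

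We have $L_{vv}=d_v$ and $(L^2)_{vv}=d_v(d_v+1)$. So $\nu_v$ has mean $m=\frac n{n-1}d_v\ge\max\{d_v,\lambda\}$ and variance $m(d_v+1-m)\le m$.

Let $\phi(x)=e^{-tx}$ and $y=t(m-\lambda)\ge0$. Newton's interpolation formula gives
$$\phi(x)=\phi(m)+\phi'(m)(x-m)+(x-m)^2\,\phi[x,m,m].$$
Since $\phi'''<0$, for $x\ge\lambda$ we have
$$\phi[x,m,m]\le\phi[\lambda,m,m]=t^2e^{-\mu}h(y),\qquad h(y)=\int_0^1ue^{-uy}\,du\le\frac12.$$
Integrate against $\nu_v$, and use $q^{d_v+1}\ge q^{m+1}$ and $p\le t$. This gives
$$\int\phi\,d\nu_v-q^{d_v+1}\;\le\;pq^m+mt^2e^{-\mu}h(y)\;\le\;te^{-\mu}\big(e^{-y}+(y+\mu)h(y)\big).$$
Now $e^{-y}+yh(y)=\int_0^1e^{-uy}du\le1$, so the right side is at most $t(1+\mu/2)e^{-\mu}$. Finally,
$$\sum_{i\ge2}q^{\lambda_i(H)}-\sum_vq^{d_v+1}=\frac{n-1}n\sum_v\Big(\int\phi\,d\nu_v-q^{d_v+1}\Big)-\frac1n\sum_vq^{d_v+1},$$
and the last average is at least $q^n$. ∎

### A.2 Proof of Lemma 3

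We need the following fact, proved in Section A.3.

**Lemma 4.** *There is an absolute constant $c>0$ such that, for every $a>0$, every multilinear polynomial $Z$ of degree at most two in independent $\pi_a$-distributed variables with $\mathbb EZ=0$ satisfies $\mathbb P(Z\le0)\ge c$.*

Let $\eta=\lambda_i(H)\in[0,n]$, and let $f\perp\mathbf 1$ be a unit eigenvector for $\eta$. Put $\gamma_{uv}=(f(u)-f(v))^2$. With sums taken over unordered pairs of distinct nodes, $\sum\gamma_{uv}=n$ and $\sum A_{uv}\gamma_{uv}=\eta$. So the coefficients of
$$Z=\sum_{\{u,v\}}\Big(A_{uv}-\frac\eta n\Big)\gamma_{uv}\,W_uW_v$$
add up to zero. Hence $Z$ has mean zero under any i.i.d. integrable weights.

Let $\overline W=\frac1n\sum_vW_v$, and subtract from $f$ its $W$-weighted mean. By (4), the Rayleigh quotient of the resulting function for $L_W(H)$ is
$$\mathcal R=n\overline W\cdot\frac{\sum A_{uv}\gamma_{uv}W_uW_v}{\sum\gamma_{uv}W_uW_v}.$$
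This is a convex combination of the eigenvalues of $L_W(H)$ on the orthogonal complement of the constants. Also, $\mathcal R-\eta\overline W$ has the sign of $Z$. Therefore
$$\operatorname{Tr}e^{-\theta L_W(H)}-1\;\ge\;e^{-\theta\mathcal R}\;\ge\;e^{-\theta\eta\overline W}\,\mathbb I(\theta Z\le0).\tag{15}$$

Let $\widetilde{\mathbb P}$ be the law of $W$ tilted by $e^{-\theta\eta\overline W}=\prod_ve^{-bW_v}$, where $b=\theta\eta/n>-1$. The density of $\pi_a$ is proportional to
$$e^{-w}\sum_{k\ge1}\frac{a^kw^{k-1}}{k!\,(k-1)!}.$$
So the tilt is integrable, and under $\widetilde{\mathbb P}$ the variables $(1+b)W_v$ are independent with law $\pi_{t/(1+b)}$. Lemma 4 gives $\widetilde{\mathbb P}(\theta Z\le0)\ge c$.

The expectation of the right side of (15) is thus at least $c\,\mathbb Ee^{-\theta\eta\overline W}$. By Jensen's inequality, this is at least $c\,e^{-\theta\eta t/p}$. ∎

### A.3 Proof of Lemma 4

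We follow the standard proof of Bonami's lemma [OD14, Ch. 9]. Let $X$ be a $\pi_a$-distributed variable, standardized to have mean zero and variance one. Then $\mathbb EX^4$ is continuous in $a$.

As $a\to0$, the moments of $\pi_a$ converge to those of an exponential variable, so $\mathbb EX^4\to9$. As $a\to\infty$, we have $\mathbb EX^4\to3$. Indeed, the unconditioned variable has $k$-th cumulant $k!\,a$, and conditioning changes its first four moments by $O(a^4e^{-a})$. Hence $\kappa=\sup_a\mathbb EX^4$ is finite and at least $9$. Put $M=3\kappa$.

We claim that every multilinear $Z$ of degree at most $d$ satisfies
$$\mathbb EZ^4\le M^d(\mathbb EZ^2)^2.$$
This is trivial for constants, and we induct on the number of variables. Write $Z=Y_0+XY_1$, where $X$ is the last variable, standardized, and $Y_1$ has degree at most $d-1$. Use $|\mathbb EX^3|\le\sqrt\kappa$ and $4\sqrt\kappa\,|Y_0Y_1^3|\le2Y_0^2Y_1^2+2\kappa Y_1^4$ to get
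$$\mathbb EZ^4\le\mathbb EY_0^4+8\,\mathbb E[Y_0^2Y_1^2]+3\kappa\,\mathbb EY_1^4.$$
Put $\alpha_j=\mathbb EY_j^2$. By Cauchy–Schwarz and induction, the right side is at most $M^d(\alpha_0^2+8M^{-1/2}\alpha_0\alpha_1+\alpha_1^2)$. Since $M\ge16$ and $\mathbb EZ^2=\alpha_0+\alpha_1$, the claim follows.

Now let $d=2$ and $\mathbb EZ=0$. We may assume that $\mathbb EZ^2=1$. Hölder's inequality gives $1\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$, so $\mathbb E|Z|\ge1/M$. On the other hand,
$$\mathbb E|Z|=2\,\mathbb E\big[|Z|\,\mathbb I(Z\le0)\big]\le2\,\mathbb P(Z\le0)^{1/2}.$$
The lemma holds with $c=1/(4M^2)$. ∎

### A.4 Proof of Proposition 1

By Möbius inversion, there are unique numbers $\psi(U)$ such that $\Psi_k(G_Y)=\sum_{U\subseteq Y}\psi(U)$ for all $Y\subseteq V$. Then $\mathbb E\,\Psi_k(G_\Omega)=\sum_Up^{|U|}\psi(U)$. It suffices to show that $\psi(U)=0$ unless $|U|=k$.

*Sets with $|U|>k$.* The quantity $\Psi_k$ is a linear combination of $\operatorname{Tr}L^j-\operatorname{Tr}D^j$ for $j\le k$. As in [KSO18], expand each of these over closed walks of length $j$, where a loop at $v$ has weight $d_v$ and any other step has weight $-1$. Only walks on $n\ge2$ distinct nodes remain. Such a walk has at least $n$ non-loop steps, and hence at most $j-n$ loops.

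Write the weight of each loop as a sum over neighbors. Every resulting term involves at most $j$ nodes, and it is present in $G_Y$ exactly when these nodes lie in $Y$. So $\psi(U)=0$ for $|U|>k$.

*Sets with $|U|<k\le5$.* It suffices to show that $\Psi_k(H)=0$ for every graph $H$ with fewer than $k$ nodes. The degrees of $H$ lie in $\{0,\dots,k-1\}$, where $(x)_k$ vanishes. If $H$ is a cograph, so do its eigenvalues, by the join formula of Section 7.3. The only remaining case is $H=P_4$ with $k=5$. Its eigenvalues are $0,2,2\pm\sqrt2$, and $(x)_5$ is odd about $x=2$, so again $\Psi_5(H)=0$.

For $k=6$, we have $\Psi_6(P_4)=-8$, while $\Psi_6$ vanishes on the proper induced subgraphs of $P_4$. The expectation is therefore $-8p^4\neq-8p^6$.

Finally, $x^k=\sum_jS(k,j)(x)_j$ and $\mathbb E\sum_{v\in\Omega}(d_v(G_\Omega))_j=p^{j+1}\sum_v(d_v)_j$. So (3) is unbiased for $\operatorname{Tr}L^k$. For fixed $p$, its difference from $\widehat\Theta_k$ is a function $\varphi$ of the sampled graph alone. This function vanishes on the empty sample, and $\mathbb E\,\varphi(G_\Omega)=0$ for every $G$. If $\varphi$ vanishes on all graphs with fewer than $N$ nodes, the last identity reads $p^N\varphi(G)=0$. By induction, $\varphi\equiv0$. ∎
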